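# FlowRound: Spotting Money Laundering with Constant-Factor Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an efficient detector get to the most suspicious flow in a graph of bank transfers? For their flow metric $g$ with imbalance cost $\lambda$, Li et al. (2020) proved that FlowScope scores at least $\frac{|M'|}{|S'|}(g(S^*)-\lambda\varepsilon)$ on three layers, where $\varepsilon$ measures camouflage. Their factor depends on the run, and we show that the true ratio can be $O(1/|V|)$ even without camouflage.

We propose FlowRound, a polynomial-time method whose factors depend on neither the graph nor the run. Fix $\lambda>0$ and let $\bar\varepsilon\le\varepsilon$ be the average camouflage. For any number of layers, FlowRound scores at least $g(S^*)-(1+2\lambda)\bar\varepsilon$. On three layers it scores at least $\frac{\lambda}{1+2\lambda}(g(S^*)-\lambda\bar\varepsilon)$, and a randomized version scores at least $2^{-O(1/\kappa)}(g(S^*)-\kappa\bar\varepsilon)$ for every fixed $\kappa\in(0,\lambda]$.

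Assuming NP $\ne$ RP, we prove matching limits. On three layers, $1+2\lambda$ is the least coefficient that allows factor 1, and the exponent $1/\kappa$ has the optimal order as $\kappa\to0$. On four or more layers with $\lambda\ge1$, no coefficient below $1+2\lambda$ allows a positive factor against all sets.

## Introduction

If a detector reports only a weak flow, can a bank conclude that no strong flow exists? The answer depends on the detector's approximation bound. FlowScope (Li et al. 2020) searches for source, middle and destination accounts that move much money and leave little of it in the middle. Its main theorem, for three layers, is

$$g(\hat S)\ \ge\ \frac{|M'|}{|S'|}\,\big(g(S^*)-\lambda\varepsilon\big).\tag{1}$$

Here $\hat S$ is the output and $S^*$ is an optimal set. The set $S'$ is what remains just before greedy peeling first removes a node of $S^*$, and $M'$ is its middle layer.

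Bound (1) has two weaknesses. Its factor can be tiny, and it cannot be evaluated without knowing $S^*$. The bound also says nothing once $\varepsilon\ge g(S^*)/\lambda$. We address both, and we determine how far such bounds can go.

Our contributions, for fixed $\lambda>0$, are:

- **Constant factor.** On three layers, $|M'|/|S'|$ is replaced by $\lambda/(1+2\lambda)$, and maximum camouflage is replaced by average camouflage.
- **Factor one for every chain length.** The coefficient $1+2\lambda$ gives factor 1. In particular, FlowRound is exact whenever some optimal set has no camouflage.
- **Any amount of camouflage.** On three layers, every fixed coefficient $\kappa>0$ admits a constant factor, using randomization when $\kappa<\lambda$.
- **Matching hardness.** Unless NP = RP, the coefficient $1+2\lambda$ and the order of the exponent in $2^{-O(1/\kappa)}$ are optimal on three layers. For longer chains with $\lambda\ge1$, the best factor against all sets drops from 1 to 0 exactly at $1+2\lambda$.

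The results are theoretical. We report no experiments, and we do not match FlowScope's near-linear running time.

## Related Work

**Flow-based detection.** Fraudar (Hooi et al. 2016) bounds fraud under camouflage for an edge-density metric, and FlowScope carries this approach to multi-step flows. CubeFlow (Sun et al. 2021) extends the FlowScope metric to coupled tensors, without an approximation bound. Later guarantees concern other objectives. Li et al. (2025) exactly maximize node weight per neighbor. Jiang et al. (2026) give a 3-approximation for maximum flow per terminal. Neither objective penalizes imbalance. To our knowledge, (1) is the best previous bound for $g$.

**Dense subgraphs.** We use the linear program and level-set rounding of Charikar (2000). Chekuri, Quanrud and Torres (2022) study the density of supermodular functions. Huang, Gleich and Veldt (2024) treat signed node weights, and our factor-one bound is a short reduction to that setting. The metric $g$ is not a supermodular density, and coefficients below $1+2\lambda$ need the new Lemmas 1–3. Sampling at a random rate is familiar from unique coverage (Demaine et al. 2008).

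**Hardness.** Optimizing a general difference of submodular functions is inapproximable (Iyer and Bilmes 2012), but that does not settle this particular metric. Our reductions use standard products of clauses and the standard list decoding of Label Cover, as in Min-Rep (Kortsarz 2001). The new part is their encoding by flow balance with controlled camouflage.

## Problem Formulation

The input is a graph $G=(V,E)$ with $k\ge3$ layers and positive rational weights $e_{uv}$ on edges from each layer to the next. The first layer holds sources, the last holds sinks, and the other nodes form the set $W$ of middle nodes. Li et al. obtain such a graph by copying the bank's inner accounts into every middle layer. We count copies as separate nodes.

Fix a rational $\lambda>0$. Write $\Lambda=1+2\lambda$ and $[t]_+=\max\{t,0\}$.

### Metric and camouflage

Let
$$\phi(x,y)=(1+\lambda)\min\{x,y\}-\lambda\max\{x,y\}=\min\{(1+\lambda)x-\lambda y,\ (1+\lambda)y-\lambda x\}.$$
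Then $\phi\le\min\{x,y\}$, and $\phi$ is $\Lambda$-Lipschitz in the maximum norm.

| Symbol | Meaning, for $i\in W$ and $S\subseteq V$ |
|---|---|
| $d_i^-(S),\ d_i^+(S)$ | weight entering $i$ from $S$, and leaving $i$ to $S$ |
| $f_i(S),\ q_i(S)$ | the smaller and the larger of these two |
| $\phi_i(S)$ | value of $i$, namely $\phi(d_i^-(S),d_i^+(S))$ |
| $Q_i$ | $q_i(V)$ |
| $\varepsilon_i(S)$ | camouflage of $i$, namely $Q_i-q_i(S)$ |
| $\Phi(S)$ | $\sum_{i\in S\cap W}\phi_i(S)$ |

The FlowScope score is $g(S)=\Phi(S)/|S|$, with $g(\emptyset)=0$. Maximum and average camouflage are
$$\varepsilon(S)=\max_{i\in S\cap W}\varepsilon_i(S),\qquad \bar\varepsilon(S)=\frac1{|S|}\sum_{i\in S\cap W}\varepsilon_i(S)\ \le\ \varepsilon(S),$$
both zero if $S\cap W=\emptyset$. Bound (1) uses $\varepsilon=\varepsilon(S^*)$.

**Definition 1.** An output $\hat S$ has a *$(c,\kappa)$-guarantee* if
$$g(\hat S)\ge c\,\big(g(S)-\kappa\bar\varepsilon(S)\big)\quad\text{for every nonempty }S\subseteq V.$$

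This covers every laundering group, whether or not it is the optimal set.

### Proposed algorithm: FlowRound

**Coefficients $\lambda\le\kappa\le\Lambda$.** For $z\ge0$ with $\sum_v z_v=1$, put $x_i=\sum_u e_{ui}\min\{z_u,z_i\}$ and $y_i=\sum_v e_{iv}\min\{z_i,z_v\}$. We maximize
$$\sum_{i\in W}\Big((1+\lambda)\min\{x_i,y_i\}+(\kappa-\lambda)\max\{x_i,y_i\}-\kappa Q_iz_i\Big).\tag{2}$$
Since $0\le\kappa-\lambda\le1+\lambda$, the first two terms together are the minimum of two nonnegative combinations of $x_i$ and $y_i$. So (2) is a linear program with $O(|V|+|E|)$ variables and constraints.

> **Algorithm 1**
> 1. Find $z$ maximizing (2).
> 2. Form all level sets $S_\theta=\{v:z_v>\theta\}$, $\theta\ge0$.
> 3. If $k=3$, delete from each $S_\theta$ its middle nodes of nonpositive value.
> 4. Return the resulting set of highest score.

**Coefficients $0<\kappa\le\lambda$, with $k=3$.** We first maximize a supermodular upper estimate of the score, and then thin the result at random. Set
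$$N=\lceil48\Lambda^2/\kappa\rceil,\qquad \gamma=\frac1{8\Lambda},\qquad p_0=\frac{\kappa}{4\lambda}.$$
For each $i\in W$ we define a surrogate $\sigma_i=\sigma_i^0+\sigma_i^-+\sigma_i^+$ on sets $T\subseteq V\setminus W$. Let $Q=Q_i$ and $\Delta=Q/N$. If $Q=0$, put $\sigma_i=0$. The weight of a neighbor of $i$ means the weight of its edge with $i$, and $e(B)$ is the total weight of a set $B$ of neighbors.

*The term $\sigma_i^0$.* Call a neighbor *big* if its weight exceeds $\Delta$, and *small* otherwise. Let $s^-(T)$ and $s^+(T)$ be the total weights of the small in-neighbors and small out-neighbors in $T$. A *template* consists of sets $B^-,B^+$ of big in- and out-neighbors, and numbers $\xi^-,\xi^+\in\{0,\Delta,\dots,N\Delta\}$, such that
$$\phi\big(e(B^-)+\xi^-,\ e(B^+)+\xi^+\big)\ge5\Lambda\Delta.$$
Define
$$\sigma_i^0(T)=Q\sum_{\text{templates}}\ \prod_{\pm}\mathbf 1[B^\pm\subseteq T]\,\Big[1+\frac{s^\pm(T)-\xi^\pm}{\Delta}\Big]_+ .$$

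*The terms $\sigma_i^\pm$.* Call an in-neighbor *major* if its weight exceeds $\gamma Q$, and *minor* otherwise. Let $\mu_1$ and $\mu_0$ be the total major and minor weights in $G$. If $\mu_1<(1-2\gamma)Q$, put $\sigma_i^-=0$. Otherwise define
$$\sigma_i^-(T)=2\cdot\mathbf 1[T\text{ contains all major in-neighbors}]\cdot\big[(1+\lambda)d_i^+(T)-\lambda(\mu_1+2p_0\mu_0)\big]_+ .$$
Define $\sigma_i^+$ in the same way, with in and out exchanged.

To *thin* $T$, choose rates $(p,p')$ in one of three equally likely modes: uniform on $[0,1]^2$, equal to $(p_0,1)$, or equal to $(1,p_0)$. Then independently keep each source with probability $p$ and each sink with probability $p'$. A uniform rate can be implemented by drawing a uniform subset size and then a uniform subset of that size.

> **Algorithm 2**
> 1. Find a nonempty $S_0$ maximizing $\sum_{i\in S_0\cap W}\sigma_i(S_0\setminus W)\,/\,|S_0|$.
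> 2. Repeat $2^{20N}$ times: thin $S_0\setminus W$ to $T'$, and form the candidate $T'\cup\{i\in S_0\cap W:\phi_i(T')>0\}$.
> 3. Return the candidate of highest score.

Either algorithm can also take FlowScope's output as a candidate, so bound (1) is never lost.

## Theoretical Analysis

We state three lemmas and then the bounds. All proofs are in the Supplement. For $\lambda\le\kappa\le\Lambda$, define
$$c_\kappa=\frac{\lambda^2}{\lambda^2+\big(\sqrt{\kappa(1+\lambda)}-\sqrt{\Lambda(\kappa-\lambda)}\big)^2}.$$
In particular, $c_\lambda=\lambda/(1+2\lambda)$ and $c_\Lambda=1$.

**Lemma 1.** *Let $\lambda\le\kappa\le\Lambda$ and $\psi(x,y)=\phi(x,y)-\kappa(Q-\max\{x,y\})$. Let $(x,y)$ be a random point of $[0,Q]^2$ whose support is finite and totally ordered coordinatewise. Then $\mathbb E[\phi(x,y)]_+\ge c_\kappa\,\psi(\mathbb Ex,\mathbb Ey)$.*

**Lemma 2.** *Take items with positive weights of total at most an integer $N\ge1$. Call an item big if its weight exceeds 1, and let $\Sigma$ be the total weight of the others. Let $z=w(B)+\xi$, where $w(B)$ is the weight of a set $B$ of big items and $0\le\xi\le\Sigma$. Draw $p$ uniformly from $[0,1]$ and keep each item independently with probability $p$. With probability at least $64^{-N}$, the kept weight is within 3 of $z$.*

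**Lemma 3.** *Let $k=3$ and $0<\kappa\le\lambda$. Each $\sigma_i$ is nonnegative, nondecreasing and supermodular. For every $T\subseteq V\setminus W$, with random thinning $T'$:*

1. $\sigma_i(T)\ge\phi_i(T)-\kappa\varepsilon_i(T)$;
2. $\mathbb E\min\{[\phi_i(T')]_+,\sigma_i(T)\}\ge\frac13\,2^{-19N}\sigma_i(T)$.

Lemma 1 controls level-set rounding, under which a node's inflow and outflow shrink together. Lemmas 2 and 3 show that thinning recovers a fixed share of the surrogate.

**Theorem 1 (Theoretical Bound).** *Fix $\lambda>0$.*

*(a) For every $k\ge3$, Algorithm 1 with $\kappa=\Lambda$ has a $(1,\Lambda)$-guarantee.*

*(b) For $k=3$ and rational $\kappa\in[\lambda,\Lambda]$, Algorithm 1 has a $(c_\kappa,\kappa)$-guarantee. In particular, $\kappa=\lambda$ gives*
$$g(\hat S)\ge\frac{\lambda}{1+2\lambda}\big(g(S^*)-\lambda\bar\varepsilon(S^*)\big).$$

*(c) For $k=3$ and rational $\kappa\in(0,\lambda]$, Algorithm 2 has a $(2^{-20N},\kappa)$-guarantee with probability at least $1/2$, where $N=\lceil48\Lambda^2/\kappa\rceil$.*

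*Algorithm 1 runs in polynomial time. Algorithm 2 runs in $2^{O(N)}$ times polynomial time.*

Li et al. use $\lambda=4$. For that value and $k=3$, the best of three runs of Algorithm 1 satisfies, for every $S$,
$$g(\hat S)\ge\max\Big\{\tfrac49\big(g(S)-4\bar\varepsilon(S)\big),\ \ \tfrac45\big(g(S)-5\bar\varepsilon(S)\big),\ \ g(S)-9\bar\varepsilon(S)\Big\}.$$
The constants in (c) are not practical. That part serves to identify the correct dependence on $\kappa$.

No sharper analysis of FlowScope itself could give these bounds.

**Proposition 1.** *For every $\lambda>0$ there are arbitrarily large three-layer graphs on which $\varepsilon(S^*)=0$ and FlowScope scores at most $9\,g(S^*)/|V|$.*

Theorem 1 also yields a limit on laundering that does not involve the unknown ratio $|S'|/|M'|$.

**Theorem 2 (Bounding Money Laundering).** *Let $\hat S$ have a $(c,\kappa)$-guarantee with $c>0$. Let $S$ have positive volume $F=\sum_{i\in S\cap W}f_i(S)$ and imbalance rate $\eta=\sum_{i\in S\cap W}(q_i(S)-f_i(S))/F<1/\lambda$. Then*
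$$\frac F{|S|}\le\frac1{1-\lambda\eta}\Big(\frac{g(\hat S)}c+\kappa\bar\varepsilon(S)\Big).$$

Finally, we show where improvement must stop.

**Theorem 3 (Limits of Detection).** *Fix $\lambda>0$. The following hold for deterministic polynomial-time algorithms unless P = NP. They also hold for randomized ones with success probability $1/2$ unless NP = RP.*

*(a) Let $k=3$ and $0\le\kappa<\Lambda$. There is $c<1$ such that no algorithm ensures $g(\hat S)\ge c\,(g(S^*)-\kappa\varepsilon(S^*))$.*

*(b) Let $k=3$. There are $a,\kappa_0>0$, depending only on $\lambda$, such that for $0<\kappa\le\kappa_0$ no algorithm ensures $g(\hat S)\ge2^{-a/\kappa}(g(S^*)-\kappa\varepsilon(S^*))$.*

*(c) Let $k\ge4$, $\lambda\ge1$ and $0\le\kappa<\Lambda$. No algorithm finds a set of positive score on every input in which some $S$ has $g(S)>\kappa\bar\varepsilon(S)$. Hence no $(c,\kappa)$-guarantee with $c>0$ is possible, even if $c$ depends on the input size.*

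Parts (a) and (b) hold for any choice of optimal set $S^*$. They rule out even bounds in the weaker form of (1), which uses one optimal set and its maximum camouflage. In particular, the factor in (1) cannot simply be replaced by 1.

## Conclusion

FlowRound replaces the run-dependent factor of the FlowScope bound by constants. On three layers, assuming NP $\ne$ RP, the best factor is 1 exactly when $\kappa\ge1+2\lambda$, and it is $2^{-\Theta(1/\kappa)}$ as $\kappa\to0$. For longer chains with $\lambda\ge1$, the same assumption determines the best $(c,\kappa)$-guarantee for every $\kappa$. Three questions remain open: the exact three-layer factor below $1+2\lambda$, longer chains with $\lambda<1$, and near-linear running time.

## Supplement: Proofs

### Proof of Lemma 1

The case $Q=0$ is trivial, so scale to $Q=1$. Write $c=c_\kappa$ and
$$u=(1+\lambda)(1-x),\quad v=(1+\lambda)(1-y),\quad \beta=\frac\lambda{1+\lambda},\quad \tau=\frac{\kappa-\lambda}{1+\lambda}\in[0,1].$$
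Then $u,v\ge0$ and
$$\phi=1-\max\{u,v\}+\beta\min\{u,v\},\qquad \psi=1-\max\{u,v\}-\tau\min\{u,v\}.$$
For $b\in[\tau,1]$, put $a=1+\tau-b\in[\tau,1]$ and $\ell_b=1-au-bv$. The function $\ell_b$ is affine and $\ell_b\ge\psi$. So it suffices to find one $b$ with $[\phi]_+\ge c\,\ell_b$ on the whole support, and then take expectations.

Call a support point *bad for $b$* if $[\phi]_+<c\,\ell_b$ there. A point with $\ell_b=\psi$ is not bad, because $\psi\le\phi$ and $c\le1$. In particular, points with $u=v$ are never bad.

Let $I_1$ be the set of $b$ having a bad point with $u>v$, and let $I_2$ be the set of $b$ having a bad point with $v>u$. Both are relatively open in $[\tau,1]$. Also $\tau\notin I_1$ and $1\notin I_2$, since $\ell_b=\psi$ on the relevant side in these cases. If $I_1$ and $I_2$ are disjoint, connectedness therefore gives a $b$ in neither, and we are done.

Suppose instead that $b$ has bad points $(u_1,v_1)$ and $(u_2,v_2)$ with $u_1>v_1$ and $v_2>u_2$. The two points are comparable. Exchanging $u$ with $v$ and $a$ with $b$ if necessary, we may assume $u_1\le u_2$.

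At the first point, $1-u_1\le\phi<c(1-au_1)$, so
$$1-c<(1-ca)u_1.$$
At the second point $\ell_b>0$, so $b\phi\le\ell_b$. This reads
$$(a+b\beta)u_2\le1-b.$$
Together these give $(1-c)(a+b\beta)<(1-ca)(1-b)$. With $\zeta=\tau+b\beta$ and $ab=\tau+(b-\tau)(1-b)$, this rearranges to
$$\zeta<c\,\big(\zeta+(b-\tau)(1-b)\big).\tag{3}$$
Put $\zeta_0=\tau(1+\beta)$ and $\zeta_1=\tau+\beta$. By the AM–GM inequality,
$$\beta^2(b-\tau)(1-b)=(\zeta-\zeta_0)(\zeta_1-\zeta)\le\zeta\,(\sqrt{\zeta_1}-\sqrt{\zeta_0})^2.$$
The definition of $c_\kappa$ says that $1/c=1+(\sqrt{\zeta_1}-\sqrt{\zeta_0})^2/\beta^2$. So the right side of (3) is at most $\zeta$, a contradiction. ∎

### Proof of Lemma 2

There are at most $N$ big items. Suppose first that $\Sigma<2$. With probability at least $\frac12 4^{-N}$, we have $p\in[\frac14,\frac34]$ and the kept big items are exactly $B$. This suffices.

Now let $\Sigma\ge2$. Among the representations $z=w(B)+\xi$, choose one minimizing $|\xi-\Sigma/2|$. Let $\xi'$ be the point of $[1,\Sigma-1]$ nearest to $\xi$, and set
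$$p_1=\frac{\xi'}{8\Sigma},\qquad p_2=1-\frac{\Sigma-\xi'}{8\Sigma}.$$

*The other items.* Let $Z$ be the kept weight of the items that are not big. Put $h(t)=\min\{1,[t-\xi'+\frac12]_+\}$ and $H(p)=\mathbb E_p\,h(Z)$. Markov's inequality, applied to $Z$ and to $\Sigma-Z$, gives $H(p_1)\le\frac14$ and $H(p_2)\ge\frac34$. Differentiating as in the Margulis–Russo formula,
$$H'(p)=\sum_j\mathbb E_p\big(h(Z_{-j}+w_j)-h(Z_{-j})\big),$$
where $Z_{-j}$ omits item $j$. The $j$-th difference is at most $w_j\le1$, and it vanishes unless $|Z-\xi'|\le\frac32$. Hence $H'(p)\le\Sigma\Pr_p(|Z-\xi'|\le\frac32)$, and
$$\int_{p_1}^{p_2}\Pr\nolimits_p\big(|Z-\xi'|\le\tfrac32\big)\,dp\ge\frac1{2\Sigma}\ge2^{-N}.$$

*The big items.* We claim that $p_1\ge32^{-w_j}$ for each $j\in B$. If $\xi\ge\Sigma/4$, then $p_1\ge1/32$. If $\xi<\Sigma/4$, then $w_j>\Sigma/2$, since otherwise $(B\setminus\{j\},\xi+w_j)$ would be a better representation. In that case $p_1\ge1/(8\Sigma)>1/(16w_j)\ge32^{-w_j}$.

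Symmetrically, $1-p_2\ge32^{-w_j}$ for each big $j\notin B$. So for every $p\in[p_1,p_2]$, the kept big items are exactly $B$ with probability at least $32^{-N}$. Given $p$, this event is independent of $Z$. Since $|\xi-\xi'|\le1$, the lemma follows. ∎

### Proof of Lemma 3

Nonnegative, nondecreasing, supermodular functions are closed under sums and products. They include $\mathbf 1[B\subseteq T]$, and the positive part of a nondecreasing modular function plus a constant. This proves the first assertion. Assume $Q>0$ from now on.

**Part 1.** Let $\varphi=\phi_i(T)$. We may assume $\varphi>\kappa\varepsilon_i(T)$, and we show that $\sigma_i(T)\ge\varphi$.

Suppose some subset of $T$ gives $i$ a value of at least $6\Lambda\Delta$. Take its big neighbors, and round its two small weights down to multiples of $\Delta$. This gives a template whose product at $T$ is at least 1. Thus $\sigma_i^0(T)\ge Q\ge\varphi$.

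Otherwise every subset of $T$ gives a value below $6\Lambda\Delta\le\kappa\gamma Q$. In particular,
$$\varphi<\lambda\gamma Q\le Q/16,\qquad \varepsilon_i(T)<\varphi/\kappa<\gamma Q.$$
By symmetry, assume $x=d_i^-(T)\ge y=d_i^+(T)$. Then $x>(1-\gamma)Q$, so $T$ contains every major in-neighbor. Also
$$x-y=\frac{x-\varphi}{1+\lambda}>4\gamma Q.$$
The minor weight in $T$ is at most $\gamma Q$. If it were larger, we could delete minor in-neighbors of total weight in $(\gamma Q,2\gamma Q]$. The in-degree would stay above $y$, so the value would rise by more than $\lambda\gamma Q\ge6\Lambda\Delta$, a contradiction.

Hence $\mu_1\ge x-\gamma Q>(1-2\gamma)Q$. Moreover $\mu_0\le Q-\mu_1\le(x-\mu_1)+\varphi/\kappa$. Since $2p_0\le1$, this gives $\mu_1+2p_0\mu_0\le x+\varphi/(2\lambda)$. Therefore $\sigma_i^-(T)\ge2(\varphi-\varphi/2)=\varphi$.

**Part 2.** Write $Y=\min\{[\phi_i(T')]_+,\sigma_i(T)\}$. We bound $\mathbb EY$ in each mode.

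There are at most $4^N(N+1)^2$ templates, and each product is at most $(N+1)^2$. So $\sigma_i^0(T)\le64^NQ$. If $\sigma_i^0(T)>0$, some template has $B^\pm\subseteq T$ and $s^\pm(T)>\xi^\pm-\Delta$.

Apply Lemma 2 to each side, in units of $\Delta$, with target $e(B^\pm)+\min\{\xi^\pm,s^\pm(T)\}$. In the uniform mode, with probability at least $2^{-12N}$, both degrees land within $4\Delta$ of those of the template. Then
$$\phi_i(T')\ge\Lambda\Delta\ge2^{-N}Q\ge2^{-7N}\sigma_i^0(T).$$
So $\mathbb EY\ge2^{-19N}\sigma_i^0(T)$ in this mode.

Next suppose $\sigma_i^-(T)>0$, and use the mode $(p_0,1)$. There are fewer than $8\Lambda$ major in-neighbors. All of them survive with probability at least $p_0^{8\Lambda}\ge2^{-32\Lambda\lambda/\kappa}\ge2^{-N}$. Independently, by Markov's inequality, the surviving minor weight is at most $2p_0\mu_0$ with probability at least $\frac12$.

When both events occur, $x'=d_i^-(T')$ and $y=d_i^+(T')=d_i^+(T)\le Q$ satisfy
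$$(1+\lambda)y-\lambda x'\ge\tfrac12\sigma_i^-(T),\qquad (1+\lambda)x'-\lambda y\ge Q-2\gamma(1+\lambda)Q\ge\tfrac34Q.$$
Since $\sigma_i^-(T)\le2Q(1+2\gamma\lambda)\le\frac94Q$, we get $\phi_i(T')\ge\frac13\sigma_i^-(T)$. So $\mathbb EY\ge\frac16 2^{-N}\sigma_i^-(T)\ge2^{-19N}\sigma_i^-(T)$ in this mode.

The mode $(1,p_0)$ handles $\sigma_i^+$ in the same way. Averaging over the three modes finishes the proof. ∎

### Proof of Theorem 1

**(a) and (b).** At $z=\mathbf 1_S/|S|$, objective (2) equals $g(S)-\kappa\bar\varepsilon(S)$. So its optimum $\mathrm{LP}$ is at least this quantity for every $S$.

Let $z$ be optimal, and let $\tilde S_\theta$ be the candidate obtained from $S_\theta$. The empty set is a candidate, so $g(\hat S)\ge0$ and $\Phi(\tilde S_\theta)\le g(\hat S)|S_\theta|$. Since $\int_0^1|S_\theta|\,d\theta=1$,
$$g(\hat S)\ge\int_0^1\Phi(\tilde S_\theta)\,d\theta.\tag{4}$$

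Fix $i\in W$ with $z_i>0$; the other middle nodes contribute nothing to (2) or (4). For $\theta$ uniform on $[0,z_i)$, the point $(d_i^-(S_\theta),d_i^+(S_\theta))$ has a finite, totally ordered support in $[0,Q_i]^2$. Its mean is $(x_i,y_i)/z_i$. The $i$-th term of (2) is $z_i\,\psi(x_i/z_i,y_i/z_i)$, with $\psi$ as in Lemma 1 for $Q=Q_i$.

If $\kappa=\Lambda$, then $\psi(x,y)=(1+\lambda)(x+y)-\Lambda Q_i$ is affine and at most $\phi$. So $\int\Phi(S_\theta)\,d\theta\ge\mathrm{LP}$. Step 3 cannot decrease $\Phi$, and (a) follows.

If $k=3$, middle nodes are not adjacent to one another, so $\Phi(\tilde S_\theta)=\sum_{i\in S_\theta\cap W}[\phi_i(S_\theta)]_+$. By Lemma 1, the right side of (4) is at least $c_\kappa\mathrm{LP}$. This proves (b).

**(c).** The function $S\mapsto\sum_{i\in W}\mathbf 1[i\in S]\,\sigma_i(S\setminus W)$ is supermodular and vanishes at $\emptyset$. It can be evaluated in $2^{O(N)}$ times polynomial time. The density of such a function can be maximized exactly with polynomially many evaluations and polynomial extra time (Huang, Gleich and Veldt 2024, Theorem 2). This implements Step 1.

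Let $\rho$ be the maximum density found. Lemma 3(1) gives $\rho\ge g(S)-\kappa\bar\varepsilon(S)$ for every $S$. Each candidate scores at least
$$Z=\frac1{|S_0|}\sum_{i\in S_0\cap W}\min\{[\phi_i(T')]_+,\ \sigma_i(S_0\setminus W)\}\in[0,\rho].$$
By Lemma 3(2), $\mathbb EZ\ge2\cdot2^{-20N}\rho$. Therefore $\Pr(Z\ge2^{-20N}\rho)\ge2^{-20N}$. Some repetition succeeds with probability at least $1-1/e$. ∎

### Proof of Proposition 1

The following gadget is used again below. A *lock* of height $H>0$ on a nonempty set $U$ of sources is a middle node with a private sink. It receives $H$ from each node of $U$ and sends $((1+\lambda)|U|-1)H/\lambda\ge|U|H$ to its sink. If all its neighbors are present, it has value $H$ and no camouflage. Otherwise its value is at most 0.

Take a three-node path with unit weights, together with a disjoint lock of height 2 on $n\ge5$ sources. The path is the unique optimal set, with score $1/3$ and no camouflage.

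FlowScope repeatedly deletes the node of least priority and returns the best set seen. The priority is $\phi_i/(1+\lambda)$ for a middle node and the weighted degree for any other node. So it first deletes the middle of the path. The full graph scores $3/(n+5)$, and each later set scores at most $2/(n+2)\le3/(n+5)$. Since $|V|=n+5$, the claim follows. ∎

### Proof of Theorem 2

We have $g(S)=(1-\lambda\eta)F/|S|$. Substitute this into Definition 1. ∎

### Proof of Theorem 3

Each part gives a reduction in which the claimed algorithm would recognize YES instances by the score of its output. Scores can be checked, so a randomized algorithm would give one-sided error.

**Label Cover.** Parts (a) and (c) use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998), applied to the clause–variable game. For each rational $\delta\in(0,\frac15)$ there are alphabets with $L=|\Sigma_1|\ge\max\{2/\delta,|\Sigma_2|\}$ for which the following problem is NP-hard. We are given a bipartite graph with $m$ edges and a surjection $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $e=uv$ if $\pi_e$ maps the label of $u$ to that of $v$. We must distinguish:

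- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most $\delta^3m$ edges.

We may assume that there are no isolated vertices and, by taking disjoint copies, that $m\ge2/\delta$.

An *option* of $e=uv$ is a pair $(e,\alpha)$ with $\alpha\in\Sigma_1$. It *uses* the two *labels* $(u,\alpha)$ and $(v,\pi_e(\alpha))$. Given a set $D$ of options, call a label *hit* if some option in $D$ uses it. Let $n_e$ count the options of $e$ in $D$, and put $\bar n_e=L-n_e$. Let $j_e$ count the hit labels at the two ends of $e$. Define
$$\mathrm{val}_e=\mathbf 1[n_e\ge1]-\delta j_e.$$
If $n_e\ge1$, then $j_e\ge n_e+1$. We have three facts.

- Always $\mathrm{val}_e\le1-2\delta$, and equality forces $n_e=1$.
- In a YES instance, the options of a satisfying labeling give equality for every $e$.
- In a NO instance, $\sum_e[\mathrm{val}_e]_+\le\delta m$ for every $D$.

For the last fact, give each vertex a uniformly random hit label, if it has one. An edge with $\mathrm{val}_e>0$ has $n_e\ge1$ and $j_e<1/\delta$, so it is satisfied with probability at least $\delta^2$. There are thus at most $\delta m$ such edges.

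Give a label $\ell$ at vertex $u$ the reward $r_\ell=\delta\Lambda\deg u$. The total reward $R$ lies in $[2\Lambda m,\,2\delta\Lambda mL]$. The labels that are not hit have total reward $R-\delta\Lambda\sum_ej_e$.

#### Part (a)

Choose $\delta$ with $\kappa<\Lambda(1-5\delta)$. Let $J\ge L/\delta$ be a sufficiently large constant, and put $\rho=(1+\lambda)J$. We study $P(S)=\Phi(S)-\rho|S|$.

*Construction.* The sources are the options, a hub $s$, and $n_0$ dummies. There is a shared sink $t$.

- Each edge $e$ has $J$ middle nodes called *checkers*. A checker receives 1 from each option of $e$ and $B=\rho-\Lambda+\lambda(L-1)$ from $s$. It sends $B+L-1$ to $t$.
- Each label $\ell$ has a lock of height $Jr_\ell+2\rho$ on the dummies together with the options using $\ell$.
- One more lock, of height $r_0+2\rho$, is on the dummies alone.

Choose the integer $n_0$ and $r_0\in(0,\rho]$ so that
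$$(n_0+2)\rho-r_0=J\big(R-\Lambda m(1+2\delta)\big).$$
Then $n_0\ge1$, and $n_0=O(mL)$ independently of $J$. So $|V|\le(1+\delta)mJ$ for large $J$. The two nodes of a complete lock contribute its height minus $2\rho$ to $P$. Those of an incomplete lock contribute at most 0.

Given $S$, let $D$ be the set of options outside $S$. If $s,t\in S$, a checker of $e$ has value
$$\rho-2\Lambda+(1+\lambda)\bar n_e+\Lambda\mathbf 1[n_e\ge1].\tag{5}$$
If $s$ or $t$ is missing, its value is at most 0, because $J$ is large.

*Sets missing a dummy.* All locks have nonpositive value. Let $J_e\le J$ be the number of checkers of $e$ in $S$. Then
$$\Phi(S)\le\sum_eJ_e\Big(\rho-\Lambda+\frac{\rho\bar n_e}J\Big),\qquad |S|\ge\sum_eJ_e\Big(1+\frac{\bar n_e}J\Big).$$
Since $\bar n_e/J\le\delta$, it follows that $g(S)\le\rho-\Lambda(1-\delta)$.

*Sets containing all dummies.* The checkers of $e$ have equal values, so $P$ is largest when all or none of them are present. If $s,t$ and all of them are present, then by (5) the checkers and options of $e$ contribute $J\Lambda(\mathbf 1[n_e\ge1]-2)$. If none is present, or if $s$ or $t$ is missing, they contribute at most $-J\Lambda\bar n_e/2$.

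Now add to each edge its share $-J\Lambda\delta j_e$ of the lost lock rewards, and the constant $2J\Lambda$. The first case gives $J\Lambda\,\mathrm{val}_e$. The second gives at most
$$J\Lambda(2-\bar n_e/2-\delta n_e)\le J\Lambda(2-\delta L)\le0.$$
By the choice of $n_0$ and $r_0$,
$$P(S)\le\begin{cases}J\Lambda\big(\sum_e[\mathrm{val}_e]_+-(1-2\delta)m\big)&\text{if }s,t\in S,\\ 2\rho-J\Lambda(1-2\delta)m&\text{otherwise.}\end{cases}\tag{6}$$
Since $2\rho\le\delta J\Lambda m$, the second line is at most $-J\Lambda(1-3\delta)m$.

*The gap.* In a NO instance, (6) gives $P(S)\le-J\Lambda(1-3\delta)m$ for sets containing all dummies. With the bound on $|V|$ and the case of a missing dummy, every set scores at most $\rho-\Lambda(1-5\delta)$.

In a YES instance, $P\le0$ everywhere. Equality is attained by deleting the options of a satisfying labeling and the locks of the hit labels. So the optimal score is $\rho$. By (6), every optimal set contains $s$ and $t$ and has $n_e=1$ for all $e$. It contains no middle node of an incomplete lock, since deleting that node would make $P$ positive. Its checkers have camouflage 1 and its locks have none, so $\varepsilon(S^*)\le1$.

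Any $c<1$ with $c(\rho-\kappa)>\rho-\Lambda(1-5\delta)$ therefore separates the two cases. Such a constant exists. ∎

#### Part (b)

Consider formulas with $m$ clauses, each on three distinct variables, and $n\le3m$ variables. It is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $0.9m$ clauses (Håstad 2001). Put
$$\omega=10^{-3},\qquad y=\frac{2(1+\lambda)-\omega}\lambda>2,\qquad H=\frac{1+\lambda}\lambda\,y,\qquad b=\Big\lfloor\frac{\omega}{48H\kappa}\Big\rfloor,$$
with $\kappa$ small enough that $b\ge1$.

*Construction.* The sources are the $2n$ literals and $m^b$ dummies. There is one sink. A *piece* is a clause together with one of its seven satisfying local assignments. Create a middle node for each $b$-tuple of pieces. It has $3b$ slots, each naming a literal that its piece makes true.

For each slot, the node receives $1/(3b)$ from that literal and $H$ from its negation; parallel edges are merged. It also receives $m^{-b}$ from each dummy, and it sends $y$ to the sink.

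A node has positive value only if the sink is present, none of its negations is present, and its in-degree exceeds $2-\omega$. Its value is then at most $\omega$, with equality at in-degree 2.

*YES.* Take the true literals of a satisfying assignment, all dummies, the sink, and the $m^b$ tuples that agree with the assignment. This set has at most $6m^b$ nodes, so $g(S^*)\ge\omega/6$. Every $Q_i$ is at most $4bH$, so $\kappa\varepsilon(S^*)\le\omega/12$.

*NO.* Let $S$ have positive score. Then it contains at least $m^b/2$ dummies. Set a variable to true exactly when its positive literal is in $S$. At most $0.9m$ of the $7m$ pieces agree with this assignment.

A middle node of positive value has no negation present, and lacks the literals of fewer than $3\omega b$ slots. So fewer than $3\omega b$ of its pieces disagree with the assignment. Weighting each disagreeing piece by $1/140$ bounds the number of such tuples by
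$$140^{3\omega b}\,(0.9m+7m/140)^b\le(0.97m)^b.$$
Hence $g(S)\le2\omega\cdot0.97^b$.

Any factor greater than $24\cdot0.97^b$ thus separates the two cases. Since $b=\Theta(1/\kappa)$, the claim follows. ∎

#### Part (c)

Choose $\delta$ with $\kappa<\Lambda(1-3\delta)$. We first treat $k=4$. Put $H=4\lambda m$ and $B=3\lambda L$.

*Construction.* There is one source $s$. The first middle layer contains the options, the labels and a hub $h$. The second contains the following nodes, each with a private sink.

- Each option $o$ has a *partner*. It receives $H$ from $o$ and $m$ from each of the two labels that $o$ uses. It sends $H+8m=(\lambda+2)H/\lambda$.
- Each edge $e$ has a *checker*. It receives 1 from each option of $e$ and $B$ from $h$. It sends $B+L-1$.

Let $O_v$ be the total out-weight of a node $v$ in the first middle layer. Let $u_\ell$ be the number of options using label $\ell$, and put $C=(1+\lambda)B-\lambda(L-1)-\Lambda$. Note that $C\ge(\lambda-1)B\ge0$. Define prices
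$$p_o=(\lambda-1)H+\Lambda,\qquad p_\ell=\Lambda mu_\ell-r_\ell,\qquad p_h=Cm+R+\delta\Lambda m.$$
Each satisfies $p_v\ge(\lambda-1)O_v$. For labels this uses $u_\ell\ge1$ and $r_\ell\le\delta\Lambda m$.

The source sends $(p_v+O_v)/\lambda\ge O_v$ to $v$. So when $s\in S$, node $v$ has value $(1+\lambda)d_v^+(S)-O_v-p_v$ and no camouflage.

*Evaluating $\Phi$.* If $s\notin S$, each unit of weight between the two middle layers costs $\lambda$ in the first and earns at most 1 in the second. Since $\lambda\ge1$, we get $\Phi(S)\le0$.

Now let $s\in S$, and let $U$ be the part of $S$ in the first middle layer. For a node $i$ of the second middle layer, let $x_i$ be its inflow from $U$ and $y_i$ its out-weight. Note that $\sum_{v\in U}O_v=\sum_ix_i$. So $\Phi(S)$ equals $-\sum_{v\in U}p_v$ plus one term for each $i$. That term is

- $-x_i$ if $i$ is absent;
- $0$ if $i$ is present without its sink;
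- $\Lambda\min\{x_i,y_i\}-\lambda y_i$ if both are present.

For given $U$, the best value is therefore
$$\sum_i\big[\Lambda\min\{x_i,y_i\}-\lambda y_i\big]_+-\sum_{v\in U}p_v.\tag{7}$$

Let $D$ be the set of options outside $U$. The partner of an option in $D$ contributes 0 to (7). The partner of an option in $U$ contributes $(\lambda-1)H$, plus $\Lambda m$ for each of its labels in $U$. After subtracting prices, each option in $U$ thus nets $-\Lambda$. A label in $U$ nets $r_\ell$ if it is not hit, and at most $r_\ell-\Lambda m<0$ if it is hit. So partners, options and labels together contribute at most
$$R-\delta\Lambda\sum_ej_e-\Lambda\sum_e\bar n_e,\tag{8}$$
with equality when the labels in $U$ are exactly those not hit.

If $h\notin U$, the checkers contribute 0, because $\Lambda L\le\lambda B$. By surjectivity, a label at $u$ that is not hit is used by at least $\deg u$ options of $U$. Each option uses two labels, so the rewards in (8) total at most $2\delta\Lambda\sum_e\bar n_e$. Hence $\Phi(S)\le0$.

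If $h\in U$, the checker of $e$ contributes $C+\Lambda\bar n_e+\Lambda\mathbf 1[n_e\ge1]$. Adding (8) and subtracting $p_h$ gives
$$\Phi(S)\le\Lambda\Big(\sum_e\mathrm{val}_e-\delta m\Big).\tag{9}$$

*The gap.* In a NO instance, every set therefore has $\Phi\le0$.

In a YES instance, let $D$ be the options of a satisfying labeling. Delete these options, their partners with their sinks, and the hit labels. The deleted partners have $x_i=0$, so the remaining set $S$ attains equality in (9). Thus $\Phi(S)=\Lambda(1-3\delta)m$. Each checker has camouflage 1 and every other middle node of $S$ has none. So $g(S)=\Lambda(1-3\delta)\bar\varepsilon(S)>\kappa\bar\varepsilon(S)$.

*Longer chains.* For $k>4$, extend each private sink by a path of $k-4$ further nodes. Each new edge weighs $(1+\lambda)/\lambda$ times the preceding one. A new middle node has value at most 0 always. It has value 0 and no camouflage when both its neighbors are present. Both cases of the gap are therefore unchanged.

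The gap also survives copying every inner account into every middle layer, as Li et al. do. The additional nodes form separate components, each isomorphic to an induced subgraph on middle nodes of our construction. In a NO instance, all their subsets have $\Phi\le0$. ∎
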